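# Online maxmin-fair matching with a doubly logarithmic ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Soriano and Bonchi showed how to draw a maximum matching from a maxmin-fair distribution, and asked whether their methods extend to the online setting. We study this question when applicants arrive one at a time. A matched applicant may be moved to another job or displaced, but an applicant left without a job never returns. The input is fixed in advance, and a bound $n$ on its number of vertices is known.

We give a polynomial-time algorithm that always holds a maximum matching. At every time and for every $k$, its $k$ smallest satisfaction probabilities add up to an $\Omega(1/\log\log n)$ fraction of the corresponding maxmin-fair sum. Earlier work on fair load balancing gives a logarithmic factor. We also prove that every online algorithm loses a factor $\Omega(\log\log n/\log\log\log n)$. This holds already for the minimum satisfaction probability, and when each applicant is fit for only two jobs. The optimal ratio is therefore $(\log\log n)^{1-o(1)}$.

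## 1 Introduction

When applicants outnumber suitable jobs, a choice among maximum matchings is a choice among people. García-Soriano and Bonchi [13] proposed making it by a *maxmin-fair* lottery, which lexicographically maximizes the sorted vector of probabilities of being matched. On bipartite graphs this is the egalitarian mechanism of Bogomolnaia and Moulin [7]. Their algorithm needs the whole graph, and they list the online setting among their open questions.

**Displacement without recall.** Suppose that applicants arrive over time. If offers were final, nobody could be treated fairly without knowing how many competitors are still to come. We therefore let the algorithm hold a provisional matching, which it may rearrange freely. Only rejection is final.

For a single job, reservoir sampling [21] is exactly fair: the $t$-th applicant replaces the incumbent with probability $1/t$. For many jobs, one can send each applicant to her least loaded job and run a reservoir there. By the results of [9, 15], this loses a logarithmic factor, and no permanent assignment does better [2]. We know of no better bound in our model.

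It is not clear that rearranging helps. The algorithm can move only the applicants it happened to keep, and these can obstruct later arrivals indirectly.

**Example 1 (Indirect demand).** For $i=1,\dots,m$, two applicants are fit for a job $v_i$ and for a common job $v_0$. A last applicant is fit only for $v_0$. Everyone has maxmin-fair probability $(m+1)/(2m+1)$. If the first $2m$ applicants are sampled independently at rate $q$, then with probability $1-(1-q^2)^m$ some complete pair is sampled and needs $v_0$. Admitting the last applicant then means displacing somebody. The difficulty is to keep such losses from falling repeatedly on the same person.

**Overview of our contributions.**

- We give a polynomial-time online algorithm within a factor $O(\log\log n)$ of maxmin-fairness, measured by prefix sums of the sorted satisfaction probabilities (Theorem 1, Sections 4 and 5). It never sacrifices matching size.
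- We prove a lower bound of $\Omega(\log\log n/\log\log\log n)$ for all online algorithms, regardless of running time (Theorem 2, Section 6). In particular, no constant factor is attainable.
- We extend the algorithm to non-bipartite graphs that are known in advance and whose users arrive online (Section 7).

## 2 Problem definition

Let $R$ be a set of jobs. Users $u_1,u_2,\dots$ arrive one per *round*, each with a non-empty neighbourhood $\Gamma(u_t)\subseteq R$. The sequence does not depend on the algorithm's random choices. The algorithm knows a bound $n\ge4$ on the total number of users and jobs.

A set of users is *matchable* if some matching covers it. An *online algorithm* maintains a matchable set $S_t$ of *retained* users, with $S_0=\emptyset$ and

$$S_t\subseteq S_{t-1}\cup\{u_t\}.$$

Let $G_t$ be the graph after round $t$. Write $x^t_u$ for the maxmin-fair satisfaction probability of $u$ in $G_t$, and put $\pi(G_t)=\min_u x^t_u$ and $y^t_u=\Pr[u\in S_t]$. We omit $t$ when it is clear. Let $P_k(z)$ be the sum of the $k$ smallest entries of a vector $z$.

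> **Definition 1 ($\alpha$-fairness).** An online algorithm is *$\alpha$-fair* if $P_k(y^t)\ge P_k(x^t)/\alpha$ for every input and all $k\le t$.

This is approximate majorization in the sense of [15]. For $\alpha=1$ it forces maxmin-fairness, and for $k=1$ it promises every user probability at least $\pi(G_t)/\alpha$. It also gives an $\alpha$-approximation to every symmetric, non-decreasing, concave welfare function vanishing at zero [14]. This includes the Nash welfare and the power means evaluated in [13].

**Theorem 1.** *There is a polynomial-time $O(\log\log n)$-fair online algorithm for which $S_t$ is always a matchable set of maximum size in $G_t$.*

**Theorem 2.** *For every sufficiently large $n$ and every online algorithm, there is an input with at most $n$ vertices such that each user has two neighbours, $\pi(G_t)\ge\frac12$ for all $t$, and some user is finally retained with probability $O(\log\log\log n/\log\log n)$.*

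## 3 Fair probabilities and pressure

This section collects three standard facts. Their proofs are in Appendix A. We say that a user $u$ is *inside* $U\subseteq R$ if $\Gamma(u)\subseteq U$, and write $\gamma(U)$ for the number of users so far who are inside $U$.

The first fact is a form of the fair decomposition of [13].

**Lemma 1.** *Let $0<\varphi\le1$ and $D=\Gamma(\{u:x_u<\varphi\})$. Then $|D|=\sum_{x_u<\varphi}x_u$. For every $U\subseteq R$, the users inside $U$ with $x_u\ge\varphi$ have total maxmin-fair probability at most $|U\setminus D|$. In particular, at most $|U\setminus D|/\varphi$ users are inside $U$ but not inside $D$.*

Regard each job $v$ also as a fictitious user whose only neighbour is $v$. Matchable sets then form a matroid on users and jobs, with rank function $\rho$. A set $S$ *spans* $e$ if $\rho(S\cup\{e\})=\rho(S)$. Define the *deficiency*

$$\delta(S)=|S|-\rho(S),\qquad \delta(Y\mid S)=|Y|-\rho(S\cup Y)+\rho(S).$$

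The function $\delta$ is monotone and supermodular, and $\delta(Y\mid S)=\delta(S\cup Y)-\delta(S)$ for disjoint $Y,S$. We call $Y$ *free over* $S$ if $\delta(Y\mid S)=0$.

**Lemma 2.**

*(a) A set $U$ of jobs spans every user inside $U$. If $S$ spans all of $S'$, then $\delta(Y\mid S')\le\delta(Y\mid S)$.*

*(b) Let $H$ be a set of users disjoint from $S$, with distinct jobs $h(u)\in\Gamma(u)$. Then $\delta(H\mid S)\le\delta(h(H)\mid S)$. In particular, if $S$ spans a user $u\notin S$, it spans every job in $\Gamma(u)$.*

For a random set $X$ of users, the *pressure* of $X$ on $U\subseteq R$ is

$$f_X(U)=\mathbb E\,\delta(X\cup U).$$

It is the expected number of users of $X$ left unmatched by a maximum matching that avoids $U$.

For any function $g$ on sets of jobs, write $g(U\mid N)=g(U\cup N)-g(N)$. Both $\gamma$ and $f_X$ are monotone and supermodular. The marginal $f_X(U\mid N)$ can only grow when $X$ grows. For $v\notin N$, the marginal $f_X(\{v\}\mid N)$ is the probability that $X\cup N$ spans $v$.

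**Lemma 3.** *Let $N,\Delta\subseteq R$ be disjoint, with $f_X(U\mid N)\le\lambda|U|$ for all $U\subseteq\Delta$. Given an order of $\Delta$, let $A$ consist of the jobs of $\Delta$ not spanned by $X\cup N$ together with the preceding jobs. Then $A$ is free over $X\cup N$. Moreover, there is a random order, independent of $X$, for which $\Pr[v\notin A]\le\lambda$ for every $v\in\Delta$.*

## 4 An online algorithm for maxmin-fair matching

### 4.1 Overview of our techniques

1. Jobs climb through *levels* as demand for them grows. Every $\Theta(\log n)$ levels, the rate at which their users are sampled is halved.

2. Each user holds a *ticket* for one job and must renew it as her neighbours climb. Every renewal puts her at risk. Successive tickets last for exponentially more levels, so she needs only $O(\log\log n)$ of them before a simple backup rule suffices.

3. A job may then be claimed by $\Theta(\log\log n)$ generations of tickets at once. Adding up these claims would cost a second factor of $\log\log n$. The main step, Lemma 7, shows that older users can almost always be rematched elsewhere. Apart from a single first-order term shared by all generations, each generation contributes only a second-order term to the pressure.

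4. We compare the levels with the fair decomposition, and show that few users sit at a level too high for their maxmin-fair probability.

### 4.2 Levels and tickets

Set

$$K=\lceil\log_2(\log_2n+8)\rceil,\qquad \Lambda=2^K,\qquad c=\frac1{2048K},\qquad \eta=50c.$$

Level $j\in\{0,\dots,\Lambda^2\}$ belongs to *phase* $\lfloor j/\Lambda\rfloor$. It has capacity $\kappa_j=2^{\lfloor j/\Lambda\rfloor}$ and rate $p_j=c/\kappa_j$. Each user draws one independent uniform number $\xi_u\in[0,1]$, and is *active* at level $j$ if $\xi_u\le p_j$.

The algorithm maintains growing sets $R=N_0\supseteq N_1\supseteq\dots\supseteq N_{\Lambda^2}$. The level $\ell(u)$ of a user is the largest $j$ such that she is inside $N_j$. Her *entry level* is her level on arrival.

For $b\ge1$, let $w(b)$ be the largest power of two that divides $b$ and is at most $\Lambda$. Put $I_b=[b,b+w(b))$. Each such interval lies in one phase, and any two are nested or disjoint. Call $a$ an *ancestor* of $j$ if $1\le a<j$ and $j\in I_a$. The ancestors of $j$ have distinct widths greater than one, so there are at most $K$ of them.

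The *itinerary* of a user with entry level $j$ is the sequence

$$b_1=j+1,\qquad b_{i+1}=b_i+w(b_i).$$

Its intervals partition the levels above $j$. Their widths at least double until they reach $\Lambda$. Hence the itinerary has at most $K$ terms in the phase of $j$, and one term in each later phase.

A *ticket* consists of an owner $u$, a level $j$ and a *home* in $\Gamma(u)$. A user receives an *entry ticket* at her entry level $j$, with range $[j,j+1)$. On reaching a level $b$ of her itinerary, she receives a *transfer ticket* at level $b$, with range $I_b$. At the end of a round, her *current* ticket is the unique one whose range contains $\ell(u)$.

Each level has a random set $A_j\subseteq N_j$ of *available* jobs. A ticket at level $j$ *wins* if its owner is active at level $j$, its home is in $A_j$, and no earlier ticket with the same level and home has an active owner. This is decided once, when the ticket is issued. Winners at the same level have distinct homes.

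**Table 1.** Notation for tickets.

| symbol | meaning |
|---|---|
| $T_j$ | owners of winning transfer tickets at level $j$ |
| $W_j$ | union of $T_a$ over the ancestors $a$ of $j$ |
| $Z_j$ | $W_j$ together with all winners at level $j$ |
| $e_j(U)$ | number of entry tickets at level $j$ with home in $U$ |

Note that $W_b\subseteq Z_{b-1}$ for $b\ge1$.

### 4.3 Description of the algorithm

Initially $N_0=A_0=R$, and all other sets are empty.

> **Algorithm 1** (one round, on the arrival of $u$)
>
> **Step 1.** Let $j=\ell(u)$. Give $u$ an entry ticket with any home in $\Gamma(u)\setminus N_{j+1}$.
>
> **Step 2.** For $b=1,\dots,\Lambda^2$, perform *pass $b$*. Let $N^-$ be the old value of $N_b$.
>
> (a) Define
> $$g_b(U)=\frac{\gamma(U)+e_{b-1}(U)}{\kappa_{b-1}}+\frac{f_{Z_{b-1}}(U)}{\eta}.$$
> Replace $N_b$ by a set that maximizes $g_b(U)-|U|$ over $N^-\subseteq U\subseteq N_{b-1}$, up to an additive error of $\frac12$. Put $\Delta=N_b\setminus N^-$.
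>
> (b) Using a random order as in Lemma 3, add to $A_b$ a subset of $\Delta$ that is free over $W_b\cup N^-$ and omits each job of $\Delta$ with probability at most $3\eta$.
>
> (c) Give a transfer ticket at level $b$ to each user who is inside $N_b$ but not inside $N^-$, and whose itinerary contains $b$. Choose the homes in $\Delta$, at most $3\kappa_b$ per job.
>
> **Step 3.** Retain the users who have been safe, as defined below, at the end of every round since they arrived.

The *rivals* of a ticket at level $j$ are the users in $W_j$ and the owners of earlier winning tickets of the same kind at level $j$. For an entry ticket, all of $T_j$ are rivals too. A user whose current ticket has range $[j,j')$ is *safe* if that ticket wins and she is not spanned by its rivals together with $N_{j'}$.

Steps 1 and 2 deal with all users who have arrived, including rejected ones. A rejected user can win a ticket, but this is only bookkeeping and she is never recalled.

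Pressures are expectations over the numbers $\xi_u$ and the sampled orders. Consequently the sets $N_j$, the tickets and the distributions of the orders depend only on the input. We call these data the *plan*. Until Section 5.5 we assume that pressures are computed exactly.

## 5 Analysis of the algorithm

We use two observations throughout.

**(O1)** Nobody owns two tickets among those at level $j$ and the transfer tickets at ancestors of $j$. Indeed, all these ranges contain $j$, whereas the ranges of one user's tickets are disjoint.

**(O2)** The sets $W_j$ and $A_j$ are determined by the sampled orders and by the numbers $\xi_u$ of the owners of transfer tickets at ancestors of $j$. This follows by induction on $j$, because transfer tickets precede entry tickets at any given level and home. By (O1), the pair $(W_j,A_j)$ is independent of the numbers of the ticket owners at level $j$.

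Lemmas 4–8 are proved together, by induction along the execution. They show in particular that every instruction can be carried out. A superscript $\circ$ refers to a fixed earlier state: either the end of an earlier round, or the state in which all sets are empty.

### 5.1 Counting tickets

**Lemma 4.** *From the end of pass $b$ until the next arrival, every $U\subseteq R$ satisfies*

$$\gamma(U\mid N_b)\le2\kappa_{b-1}|U\setminus N_b|,\qquad f_{Z_{b-1}}(U\mid N_b)\le2\eta|U\setminus N_b|.$$

*Moreover, $e_{b-1}(\{v\})\le2\kappa_{b-1}$ for $v\in N_{b-1}\setminus N_b$.*

*Proof.* If $U\subseteq N_{b-1}$ and $U\not\subseteq N_b$, Step 2(a) gives

$$g_b(U\mid N_b)\le|U\setminus N_b|+\tfrac12\le2|U\setminus N_b|.$$

Every summand of $g_b$ is monotone, so all three bounds follow for subsets of $N_{b-1}$. This settles $b=1$.

For general $U$ and supermodular $g$,

$$g(U\mid N_b)\le g(U\cap N_{b-1}\mid N_b)+g(U\mid N_{b-1}).$$

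We bound the last term by induction on $b$. For $\gamma$, use $\kappa_{b-2}\le\kappa_{b-1}$. For the pressure, note that $N_{b-1}$ spans the winners at level $b-1$, so

$$f_{Z_{b-1}}(U\mid N_{b-1})=f_{W_{b-1}}(U\mid N_{b-1})\le f_{Z_{b-2}}(U\mid N_{b-1}).\qquad\square$$

The same bounds hold trivially before the first arrival.

**Lemma 5.**

*(a) Step 2(c) can be carried out. At level $j$, each job is the home of at most $3\kappa_j$ tickets of each kind.*

*(b) For $b\ge1$ and $U\subseteq R$, at most $3\kappa_{b-1}|U\setminus N_b^\circ|$ users with entry level below $b$ are inside $U$ but not inside $N_b^\circ$.*

*Proof.* Only one user arrives between consecutive executions of pass $b$. By Lemma 4, at every moment and for every $U$,

$$\gamma(U\mid N_b)\le3\kappa_{b-1}|U\setminus N_b|.\tag{1}$$

Applied just before $N_b$ grows, this is Hall's condition for Step 2(c). The bound on entry tickets follows from the last assertion of Lemma 4.

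For (b), group the users by the batch $\Delta$ whose addition to $N_b$ put them inside $N_b$. They had arrived by then, since their entry level is below $b$. By (1), the group of $\Delta$ has at most $3\kappa_{b-1}|U\cap\Delta|$ members. Again by (1), at most $3\kappa_{b-1}|U\setminus N_b|$ of the users are not yet inside $N_b$. Add these bounds. $\square$

### 5.2 Bounding the pressure

We first show that available jobs remain available as $W_b$ grows.

**Lemma 6.** *After pass $b$, the set $A_b\setminus A_b^\circ$ is free over $W_b\cup N_b^\circ$.*

*Proof.* Use induction on rounds, and let primes denote the state before the current round.

Let $a$ be an ancestor of $b$. The users in $T_a\setminus T_a'$ have distinct homes in $A_a\setminus A_a'$. By Step 2(b) and Lemma 2(b), they are free over $W_a\cup N_a'$. This set contains $N_b'$ and all of $T_{a'}$ for ancestors $a'<a$ of $b$. It also spans $T_{a'}'$ for $a'\ge a$. Taking the ancestors in increasing order, we conclude that $W_b\setminus W_b'$ is free over $W_b'\cup N_b'$.

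It follows that $\delta(W_b\cup U)=\delta(W_b'\cup U)$ for every $U\subseteq N_b'$. Hence $A_b'\setminus A_b^\circ$ is still free over $W_b\cup N_b^\circ$. Finally, $A_b\setminus A_b'$ is free over $W_b\cup N_b'$, which contains both of those sets. $\square$

The statement also holds for $b=0$, since $W_0=\emptyset$. The next lemma is the core of the analysis. Its part (a), together with Lemma 3, shows that Step 2(b) can be carried out.

**Lemma 7.**

*(a) When pass $j\ge1$ reaches Step 2(b), $f_{W_j}(U\mid N^-)\le2.2\,\eta\,|U\setminus N^-|$ for all $U\subseteq R$.*

*(b) At the end of a round, $f_{Z_j}(U)\le\eta|U|/10$ for all $U\subseteq R$ and $0\le j<\Lambda^2$.*

*Proof.* We treat both parts at once.

- For (a), let $X=W_j$, let $a_1<\dots<a_k$ be the ancestors of $j$, let $\circ$ be the state before the current round, and put $\theta=2\eta$.
- For (b), let $X=Z_j$, let $a_1<\dots<a_k$ be the ancestors of $j$ followed by $j$, let $\circ$ be the empty state, and put $\theta=0$.

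In both cases $k\le K+1$, and these levels share the capacity $\kappa=\kappa_j$ and the rate $p=c/\kappa$. Put $N=N_j^\circ$ and $X_0=X^\circ$. Obtain $X_i$ from $X_{i-1}$ by adding the members of $X$ contributed by level $a_i$ since $\circ$. Then $X_k=X$. Also $f_{X_0}(U\mid N)\le\theta|U\setminus N|$ for all $U$, by Lemma 4 in case (a) and trivially in case (b).

We may assume $N\ne R$. Choose $U\supsetneq N$ maximizing

$$\lambda=\frac{f_X(U\mid N)}{|U\setminus N|},$$

and put $q=|U\setminus N|$. By maximality,

$$\Pr[X\cup U\text{ spans }v]\le\lambda\qquad\text{for all }v\notin U.\tag{2}$$

Since $f_X(N)\ge f_{X_0}(N)$, we also have

$$\lambda q\le\theta q+\sum_{i=1}^k\mathbb E\,\delta(X_i\setminus X_{i-1}\mid X_{i-1}\cup U).\tag{3}$$

Fix $i$ and write $a=a_i$. The users in $X_i\setminus X_{i-1}$ have distinct homes in $A^+=A_a\setminus A_a^\circ$. We add them to $X_{i-1}\cup U$ in three groups, and bound the increase in deficiency caused by each.

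*Group 1: home outside $U$.* Put $S=W_a\cup N_a^\circ$, which spans $X_{i-1}$. Choose a maximal subset of $A^+\setminus U$ that is free over $S\cup U$, and let $B$ be the rest of $A^+\setminus U$. By Lemma 2, this group increases the deficiency by at most the number of its members with home in $B$.

Lemma 6 gives $\delta(S\cup A^+)=\delta(S)\le\delta(S\cup U)$. Therefore

$$
\begin{aligned}
|B|&=\delta(S\cup A^+\cup U)-\delta(S\cup U)\\
&\le\delta(S\cup A^+\cup U)-\delta(S\cup A^+)\\
&\le|(U\cap N_a)\setminus(N_a^\circ\cup A^+)|+\delta(U\setminus N_a\mid W_a\cup N_a).
\end{aligned}
$$

By Step 2(b), the first term has expectation at most $3\eta|(U\cap N_a)\setminus N_a^\circ|$. By Lemma 4, the second has expectation at most $2\eta|U\setminus N_a|$. Both vanish if $a=0$. As $N\subseteq N_a^\circ$, we get $\mathbb E|B|\le3\eta q$.

By (O2), $B$ is independent of which ticket owners at level $a$ are active. Each job is the home of at most $6\kappa$ tickets at that level. The expected contribution of the group is thus at most $6\kappa p\cdot3\eta q=18c\eta q$.

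*Group 2: home in $U$, but not inside $U$.* There are at most $6\kappa q$ candidates. Fix one, say $u$, and a neighbour $v\notin U$. By Lemma 2(b), $u$ increases the deficiency only if she is active and $(X_i\setminus\{u\})\cup U$ spans $v$.

By (O1) and (O2), making $u$ active does not affect $X_{i-1}$ or $A_a$. It can only remove other winners at level $a$. By (2), the probability of the event is therefore at most

$$p\,\Pr[X_i\cup U\text{ spans }v\mid u\text{ inactive}]\le\frac{p\lambda}{1-p}\le2p\lambda.$$

The expected contribution of the group is at most $12c\lambda q$.

*Group 3: inside $U$.* We count these users for all $i$ together. The candidates are distinct by (O1), and none is inside $N$. Their entry level is below $j$ in case (a), and below $j+1$ in case (b). By Lemma 5(b) there are at most $3\kappa q$ of them. Each is active with probability $p$, so their total expected contribution is at most $3cq$.

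Substituting into (3), and using $(K+1)c\le1/1000$ and $\eta=50c$, gives

$$\lambda\le\theta+3c+(K+1)(18c\eta+12c\lambda)\le\theta+0.078\,\eta+0.012\,\lambda.$$

Thus $\lambda\le2.2\,\eta$ in case (a), and $\lambda\le\eta/10$ in case (b). $\square$

### 5.3 Levels and the fair decomposition

**Lemma 8.** *At the end of a round, let $\varphi$ and $D$ be as in Lemma 1. If $0\le s<\Lambda$ and $2^s\varphi\ge60$, then*

$$|N_{(s+1)\Lambda}\setminus D|\le\min\Big\{\tfrac3{11}|D|,\ \tfrac1{10}|N_{s\Lambda}\setminus D|\Big\}.$$

*In particular, $N_{\Lambda^2}=\emptyset$.*

*Proof.* Put $d_b=|N_b\setminus D|$, and fix $b$ with $s\Lambda<b\le(s+1)\Lambda$. Consider any past pass that enlarged $N_b$ from $N^-$ to $N^-\cup\Delta$. Comparing its choice with $N^-\cup(\Delta\cap D)$ shows that, at that time,

$$g_b\big(\Delta\mid N^-\cup(\Delta\cap D)\big)\ge\tfrac12|\Delta\setminus D|.$$

The function $g_b$ is supermodular, and its marginals only grow over time. So the present function satisfies $g_b(\Delta\mid N^-\cup D)\ge\frac12|\Delta\setminus D|$. Summing over passes gives $d_b/2\le g_b(N_b\mid D)$.

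By Lemma 1, $\gamma(N_b\mid D)\le d_b/\varphi$ and $e_{b-1}(N_b\mid D)\le d_{b-1}/\varphi$. Hence

$$\frac{d_b}2\le\frac{d_b+d_{b-1}}{60}+\frac{f_{Z_{b-1}}(N_b\mid D)}\eta.\tag{4}$$

Lemma 7(b) bounds the last term by $(d_b+|D|)/10$. This gives $23d_b\le d_{b-1}+6|D|$. After $\Lambda$ levels,

$$d_{(s+1)\Lambda}\le\tfrac3{11}|D|+23^{-\Lambda}n<\tfrac3{11}|D|+\tfrac1{11}.$$

The first bound follows by integrality.

Alternatively, $f_{Z_{b-1}}(N_b\mid D)$ is at most the expected number of users of $Z_{b-1}$ who are not inside $D$. All of them are inside $N_{s\Lambda}$, so by Lemma 1 this expectation is at most $c\,2^{-s}d_{s\Lambda}/\varphi$. The last term of (4) is therefore at most $d_{s\Lambda}/3000$. Since $d_b\le d_{b-1}\le d_{s\Lambda}$, the second bound follows.

Finally, every $x_u$ is at least $1/n$, since one could match a single user chosen uniformly. Take $\varphi=1/n$ and $s=\Lambda-1$. Then $D=\emptyset$, so $N_{\Lambda^2}=\emptyset$. $\square$

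### 5.4 Satisfaction probabilities

**Lemma 9.** *At the end of every round, the safe users form a matchable set.*

*Proof.* Order them by the ranges $[j,j')$ of their current tickets, with larger $j'$ first and then smaller $j$ first. Break remaining ties by putting transfer tickets before entry tickets, and then by time of issue.

Consider a safe user with range $[j,j')$. Ranges are nested or disjoint, so the range of any preceding user either contains hers or starts at or after $j'$. In the first case that user is a rival, and in the second she is inside $N_{j'}$. Hence no safe user is spanned by her predecessors. $\square$

Algorithm 1 is therefore a valid online algorithm. For users who have climbed many phases, we add a *backup rule* that uses the same plan. It permanently retains a user with entry level $j$ if $\xi_u\le p_j/\Lambda^2$ and no previously retained user has the same entry home. The *combined algorithm* tosses one fair coin at the start to choose between Algorithm 1 and the backup rule.

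**Lemma 10.** *Under the combined algorithm, $y_u\ge p_{\ell(u)}/4$ at the end of every round.*

*Proof.* Let $j_0$ be the entry level of $u$, and write $\ell=\ell(u)$.

Suppose first that $u$ has climbed at least $2K$ phases, so $p_\ell\le p_{j_0}/\Lambda^2$. By Lemma 5(a), the backup rates of the users with a given entry home add up to at most $3c$. The backup rule thus retains $u$ with probability at least $p_\ell/2$.

Otherwise $u$ has received at most $1+K+2K\le4K$ tickets. Condition on $\xi_u\le p_\ell$, which makes her active for all of them. Algorithm 1 then retains her unless one of the following happens for one of her tickets, say with range $[j,j')$.

1. Its home is not in $A_j$.
2. An earlier ticket with the same level and home has an active owner.
3. At the end of a round in which it is current, $u$ is spanned by its rivals together with $N_{j'}$.

By (O1) and (O2), each event is independent of $\xi_u$. The first two have probability at most $3\eta$ and $6c$.

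For the third, both the rivals and $N_{j'}$ only grow. It suffices to consider the last round so far in which the ticket is current. Let $i\in[j,j')$ be the level of $u$ at that time, and pick $v\in\Gamma(u)\setminus N_{i+1}$. The rivals exclude $u$ and lie in $Z_i$, and $N_{j'}\subseteq N_{i+1}$. By Lemma 2(b), the event implies that $Z_i\cup N_{i+1}$ spans $v$. By Lemma 4, this has probability at most $2\eta$.

The total failure probability is at most $4K(5\eta+6c)=\frac12$. So Algorithm 1 retains $u$ with probability at least $p_\ell/2$. $\square$

We can now prove a guarantee somewhat stronger than $\alpha$-fairness.

**Theorem 3.** *Under the combined algorithm, for every round and every $\varphi\in(0,1]$, there is a set $Q$ of users such that*

$$\sum_{u\in Q}x_u\le\frac12\sum_{x_u<\varphi}x_u,\qquad y_u\ge\frac c{960}\min(x_u,\varphi)\quad\text{for all }u\notin Q.$$

*Proof.* We may assume $\varphi\ge1/n$, since the case $\varphi=1/n$ has $Q=\emptyset$ and implies the cases below it. Let $s_0$ be minimal with $2^{s_0}\varphi\ge60$. Then $s_0<\Lambda$ and $2^{s_0}\varphi<120$. For $s_0\le s<\Lambda$, put

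$$\varphi_s=2^{s_0-s}\varphi,\qquad D_s=\Gamma(\{u:x_u<\varphi_s\}),\qquad m_s=|N_{(s+1)\Lambda}\setminus D_s|.$$

The sets $D_s$ decrease with $s$. Lemma 8 gives $m_{s_0}\le\frac3{11}|D_{s_0}|$ and, for $s>s_0$,

$$m_s\le\tfrac1{10}\big(m_{s-1}+|D_{s-1}\setminus D_s|\big).$$

Summing yields $\sum_{s>s_0}m_s\le\frac19(m_{s_0}+|D_{s_0}|)$, and hence $\sum_sm_s\le\frac{41}{99}|D_{s_0}|$.

Let $Q$ consist of the users who, for some $s\ge s_0$, are inside $N_{(s+1)\Lambda}$ and have $x_u\ge\varphi_s$. Lemma 1 gives the required bound on $\sum_{u\in Q}x_u$.

Now let $u\notin Q$ be in phase $s$. Lemma 10 gives $y_u\ge c\,2^{-s}/4$. If $s\le s_0$, this is at least $c\varphi/480$. If $s>s_0$, then $x_u<\varphi_{s-1}<240\cdot2^{-s}$, so $y_u\ge c\,x_u/960$. $\square$

### 5.5 Proof of Theorem 1

**Fairness.** Fix $k$, and apply Theorem 3 with $\varphi$ equal to the $k$-th smallest entry of $x$. Then $\sum_{u\in Q}x_u\le P_k(x)/2$. Every set $F$ of $k$ users satisfies $\sum_{u\in F}\min(x_u,\varphi)\ge P_k(x)$. Therefore

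$$\sum_{u\in F}y_u\ge\frac c{1920}P_k(x),$$

and $1/c=O(\log\log n)$.

**Maximum size.** Instead of $S_t$, retain a basis $\hat S_t\supseteq S_t$ of the users so far. Inductively, $\hat S_{t-1}\cup\{u_t\}$ contains $S_t$ and spans all users. So $S_t$ extends to a basis within that set. Nobody is recalled, and no satisfaction probability decreases.

**Running time.** Given the plan so far, we can simulate $W_j$ and $Z_j$ with fresh random numbers and orders. Whenever a pressure is needed, replace it by the average of polynomially many fresh simulations. This estimate is monotone and supermodular. At most $2n\Lambda^2$ estimates are needed, and deficiencies lie in $[0,n]$. By Hoeffding's inequality and a union bound, with probability at least $\frac12$ all estimates are within $\eta/10$ of the true values on all subsets of $R$.

Step 2(a) is now a submodular minimization, solvable in polynomial time [16]. Accurate estimates give an error of at most $\frac15$.

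In Step 2(b), the estimate satisfies the hypothesis of Lemma 3 with $\lambda=2.4\,\eta$. We need a convex combination of its marginal vectors, one for each order, with all coordinates at most $\lambda$. Linear optimization over their convex hull is done by sorting. The ellipsoid method therefore finds such a combination, with polynomial support, in polynomial time [16]. The true probability of omitting a job is then at most $2.6\,\eta$. All other steps are matching computations.

The simulations are independent of the numbers and orders actually used. Conditional on any accurate plan, the analysis above applies. Since $P_k$ is concave, averaging over plans costs at most another factor of two. If an inaccurate estimate makes an instruction impossible, we retain from then on any basis within $\hat S_{t-1}\cup\{u_t\}$. $\square$

## 6 A nearly matching lower bound

When users have two neighbours, we can view jobs as vertices and users as edges. A matchable set of edges touches at least as many vertices as it has edges. We certify high maxmin-fair probabilities by *charging* edges to their endpoints.

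**Definition 2.** A probability $p$ is *forceable on $M$ vertices* if, for every online algorithm, there is a sequence of edges on $M$ vertices containing an edge $e$ such that:

1. $e$ is finally retained with probability at most $p$;
2. every other edge can be charged to one of its endpoints, so that each vertex receives at most two charges and the endpoints of $e$ receive none.

The sequence may depend on the algorithm's probabilities, but not on its random choices. A single edge shows that $1$ is forceable on two vertices.

**Lemma 11.** *Suppose $p\in(0,1]$ is forceable on $M$ vertices. Put $d=\lceil2/p\rceil$ and $r=\lceil8/p^2\rceil$. Then $p-p^2/8$ is forceable on $M^{dr}$ vertices.*

*Proof.* Fix an algorithm. Call a perfect matching between two lists of vertices *light* if its edges are retained with average probability at most $p$. Since rejection is final, a light matching stays light.

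**Joining lists.** Suppose that some edges have been presented, and take $M$ disjoint vertex lists of equal length. Define an auxiliary algorithm on $M$ vertices, one for each list. It first runs the given algorithm on the edges already presented, and picks a uniformly random position in the lists. On receiving an edge, it presents the position-by-position matching between the two corresponding lists. It retains the edge as long as the copy at its chosen position is retained.

This is a valid online algorithm, so Definition 2 applies to it. We can therefore extend the input so that two of the lists are joined by a light matching. All other new edges are charged to the other $M-2$ lists, at most two per vertex.

**Cubes and stars.** A *cube of order $i$* consists of a list of $2^i$ *corners* and $i2^{i-1}$ two-edge paths. Each path joins two distinct corners through its own middle vertex, which is not a corner. For $i\ge1$ we require that a uniformly random path have at least one retained edge with probability at most $2p-p^2/2$. This property also persists over time. A cube of order $0$ is a single vertex.

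A *star of size $k$* consists of a central cube and $k$ leaf cubes of the same order. The corners of each leaf are joined to those of the centre by a light matching.

We maintain vertex-disjoint stars whose vertices are all uncharged. Every presented edge either belongs to one of them or has been charged. To *discard a cube*, charge both edges of each path to its middle vertex. To *discard a leaf*, also charge its light matching to its own corners. Discarded vertices are never used again.

Given $M$ stars of size $k$, apply the joining operation to the corner lists of their centres. Discard the leaves and centres of the $M-2$ stars that were not selected. For one of the two selected stars, discard its leaves and make its centre a new leaf of the other. We obtain a star of size $k+1$, and no vertex has received more than two charges. Thus $M^d$ cubes of order $i$ yield one star of size $d$.

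**From a star to a larger cube.** Pick a uniformly random corner of the centre. Let $E_a$ be the event that its edge to leaf $a$ is retained, so $\Pr[E_a]\le p$. Using auxiliary randomness, enlarge each event to have probability exactly $p$. The number $Y$ of enlarged events that occur satisfies

$$\mathbb E[Y(Y-1)]\ge dp(dp-1)\ge d^2p^2/2.$$

So two enlarged events intersect with probability at least $p^2/2$. For the corresponding leaves $a\ne b$,

$$\Pr[E_a\cup E_b]\le2p-p^2/2.$$

Keep these two leaves and discard the others. Charge the paths of the central cube to their middle vertices, and discard those vertices. Each central corner now becomes the middle vertex of a path between the two kept leaves. The result has $2^{i+1}$ corners and $i2^i+2^i$ paths, and is a cube of order $i+1$. Starting from $M^{dr}$ vertices, we reach a cube of order $r$.

**Extracting an edge.** Suppose that both edges are retained on exactly $z$ paths of this cube. These $2z$ edges touch at most $z+2^r$ vertices, so $z\le2^r$. This is at most a fraction $2/r$ of the paths. The expected number of retained edges on a random path is therefore at most

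$$2p-\frac{p^2}2+\frac2r\le2p-\frac{p^2}4.$$

Hence some edge $e$ is retained with probability at most $p-p^2/8$. Charge the other edge of its path to that edge's corner, and charge every other path to its middle vertex. The endpoints of $e$ remain uncharged. $\square$

**Proof of Theorem 2.** Fix $\varepsilon\in(0,1)$. Starting from $p=1$ and $M=2$, apply Lemma 11 until $p\le\varepsilon$. Each application increases $1/p$ by at least $1/8$, so at most $8/\varepsilon$ applications are needed. Each has $dr\le27/\varepsilon^3$. The final number $M$ of jobs satisfies

$$\log_2\log_2M\le\frac8\varepsilon\log_2\frac{27}{\varepsilon^3}.$$

Charge the distinguished edge to either endpoint. Every job now has at most two users charged to it, so there are at most $3M$ users and jobs in total. Letting each job choose uniformly among its charged users shows that $\pi(G_t)\ge\frac12$ for every $t$. Finally, $3M\le n$ holds for large $n$ when $\varepsilon$ is a sufficiently large constant multiple of $\log\log\log n/\log\log n$. $\square$

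## 7 Generalization to non-bipartite graphs

Suppose an arbitrary graph $G=(V,E)$ is known in advance and its vertices become users one at a time. The retained users must be covered by a matching of $G$.

**Corollary 1.** *In this model there is a polynomial-time $O(\log\log|V|)$-fair online algorithm that always retains a largest matchable set of users.*

*Proof.* By a theorem of Edmonds and Fulkerson [10], the matchable subsets of $V$ are exactly the matchable subsets of one side of a bipartite graph. That graph can be built in polynomial time, as in the reduction of [13]. Apply Theorem 1 to it, ignoring isolated users, whose satisfaction probability is always zero. $\square$

## 8 Related work

Our benchmark and the fair decomposition come from García-Soriano and Bonchi [13] and from Bogomolnaia and Moulin [7]. The closest online results concern load balancing with permanent assignments. Azar, Naor and Rom [2] proved tight logarithmic bounds for the maximum load. Goel, Meyerson and Plotkin [15] showed that the greedy rule is logarithmically fair for all prefix sums. Buchbinder and Naor [9] made that bound logarithmic in the number of machines. More recently, Banerjee, Deo-Campo Vuong and Kleinberg [3] proved that water-filling is minimax optimal for irrevocable fractional allocation.

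With reassignment, loads can be kept within a constant factor of optimal [6, 18]. Those algorithms keep every user in the system. Theorem 2 shows that such a guarantee cannot be turned into a lottery without recall. Displacement has been studied for total weight under the name of free disposal [11].

Several of our tools have precedents. Chains of protected sets appear in the online contention resolution schemes of Feldman, Svensson and Zenklusen [12], where the fractional solution is known beforehand. Example 1 is a familiar obstacle in that literature. Pressure is the transversal counterpart of the expected intersection dimension used for the matroid secretary problem by Bérczi et al. [5] and Abdi et al. [1]. The doubling ticket ranges follow the logarithmic method of Bentley and Saxe [4], with the indexing of Fenwick [8].

The lower bound borrows from online Ramsey theory [17] the idea of building many copies and keeping those on which the opponent behaves suitably. It was prompted in particular by the survival game of Kierstead and Konjevod [19].

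## 9 Conclusions

When users may be reassigned and displaced but not recalled, the best approximation to maxmin-fair matching lies between $\Omega(\log\log n/\log\log\log n)$ and $O(\log\log n)$. The upper bound is achieved in polynomial time and with maximum matchings. Its constants are large, and we make no claim of practical efficiency.

Besides the remaining factor of $\log\log\log n$, two questions stay open. The first is whether every user can be given $x_u/(\log\log n)^{O(1)}$: our guarantee concerns prefix sums, and Theorem 3 allows an exceptional set once $\varphi>\pi(G_t)$. The second is whether the upper bound extends to all matroids, where jobs are no longer available to serve as homes.

## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** Let $F=\{u:x_u<\varphi\}$, and consider the edge probabilities of a maxmin-fair distribution. We claim that each job $v\in D$ is matched to a user of $F$ with probability one.

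Otherwise, take a neighbour $u\in F$ of $v$. As $x_u<1$, we can shift a small amount of probability to the edge $(u,v)$, taking it from the unused capacity of $v$ or from a user outside $F$. The result is a fractional bipartite matching, and hence a distribution over matchings [20]. It helps $u$ and hurts at most one user, who is strictly better off than $u$. This contradicts maxmin-fairness.

Thus $|D|=\sum_{u\in F}x_u$, and users outside $F$ are never matched into $D$. Those who are inside $U$ can only use $U\setminus D$, which gives the second assertion. The last follows because a user who is not inside $D$ does not belong to $F$. $\square$

**Proof of Lemma 2.** A set $U$ of jobs has rank $|U|$, and adding a user inside $U$ does not enlarge its neighbourhood. The rest of (a) is submodularity of $\rho$.

For (b), take a largest matchable subset of $S\cup h(H)$. Replace each of its elements $h(u)\notin S$ by $u$, matched to the job $h(u)$. This shows $\rho(S\cup H)\ge\rho(S\cup h(H))$. The last assertion is the case $H=\{u\}$. $\square$

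**Proof of Lemma 3.** Each job of $A$ raises the rank when added in the given order, so $A$ is free over $X\cup N$.

For a fixed order $\sigma$, the probability that $v\notin A$ is the marginal

$$m_v^\sigma=f_X\big(\{v\}\mid N\cup\{\text{jobs preceding }v\}\big).$$

Given weights $z_v\ge0$, let $\sigma$ list the jobs by decreasing weight. Then

$$\sum_vz_vm^\sigma_v=\int_0^\infty f_X(\{v:z_v>\tau\}\mid N)\,d\tau\le\lambda\sum_vz_v.$$

By the minimax theorem, some convex combination of the vectors $m^\sigma$ has every coordinate at most $\lambda$. Draw the order from this combination. $\square$
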